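# An exponential lower bound for learning partially specified correlated equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We consider finite games with imperfect monitoring, in which each player evaluates a mixed action by its worst payoff among all behaviors of the others that are consistent with her signals. Internal regret-free play leads such players to a partially specified correlated equilibrium. We show that, in the worst case, no uncoupled method gets there quickly. In games whose numbers of players, actions and signals are polynomial in $1/\varepsilon$, reaching an $\varepsilon$-equilibrium can require $2^{\Omega(1/\varepsilon)}$ stages of play, or as many bits of communication. For all games of this size, $2^{O(\log(1/\varepsilon)/\varepsilon)}$ bits suffice. The same lower bound on communication holds for ordinary correlated equilibrium, in two-player games with $2^{\mathrm{poly}(1/\varepsilon)}$ actions and in two-player concave games of dimension $\mathrm{poly}(1/\varepsilon)$. The lower bounds use no computational assumption and no bound on the size of the support.

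**Journal of Economic Literature classification numbers:** C72, C73, D81, D83

**Keywords:** imperfect monitoring, internal regret, partially specified correlated equilibrium, uncoupled dynamics, communication complexity.

## 1 Introduction

Several players meet repeatedly to play the same game. Each knows her own payoff function but not those of the others, so that her behavior is *uncoupled* in the sense of Hart and Mas-Colell (2003). We ask how long it takes them to reach an equilibrium when they observe one another only through signals.

Under perfect monitoring the answer depends on the notion of equilibrium. Strategies with no internal regret lead to an approximate correlated equilibrium, in a number of stages that is polynomial in the numbers of players and actions and in the inverse of the error (Foster and Vohra (1997), Hart and Mas-Colell (2000), Blum and Mansour (2007)). Reaching a Nash equilibrium may take a time that is exponential in the number of players (Hart and Mansour (2010), Babichenko and Rubinstein (2017)). This contrast is one of the main arguments in favor of correlated equilibrium.

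Under imperfect monitoring, many behaviors of the others are consistent with a player's signals. Rustichini (1999) measured regret against the worst of them. Lehrer and Solan (2007, 2014) extended internal regret to this setting. They constructed strategies that make every mixed action that is used infinitely often an approximate worst-case best response to the signals that accompany it. When all players follow such strategies, play approaches the set of approximate *partially specified correlated equilibria*. Perchet (2011) obtained internal regret of order $T^{-1/3}$ after $T$ stages, with a constant that depends on the game.

These results leave open whether the new equilibrium is as easy to learn as correlated equilibrium. The strategy of Lehrer and Solan (2014, Remark 12) uses a grid of exponential size. One could hope that this is a feature of the construction, or a price paid for protection against a hostile environment. Players who all want to reach an equilibrium might do much better.

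We prove that in the worst case they still need exponential time. In games whose numbers of players, actions and signals are polynomial in $1/\varepsilon$, every uncoupled dynamics needs $2^{\Omega(1/\varepsilon)}$ stages, for some payoffs, to reach a partially specified correlated $\varepsilon$-equilibrium. If the players may talk freely and have unlimited computing power, they must exchange $2^{\Omega(1/\varepsilon)}$ bits. With the same payoffs and perfect monitoring, polynomially many stages would do. We also show that $2^{O(\log(1/\varepsilon)/\varepsilon)}$ bits suffice in every game of this size, whatever the monitoring structure. Thus the logarithm of the communication complexity is determined up to a factor of order $\log(1/\varepsilon)$.

The proof also applies to ordinary correlated equilibrium. Dagan, Daskalakis, Fishelson, and Golowich (2024) and Peng and Rubinstein (2024a) showed that with $N$ actions, swap regret $\varepsilon$ can be attained in $(\log N/\varepsilon)^{O(1/\varepsilon)}$ stages. This yields a two-player protocol with a similar number of bits. The lower bounds on communication that are known to us are only polynomial in $1/\varepsilon$ (Ko and Schvartzman (2017), Ganor and Karthik (2018)). We show that $2^{\Omega(1/\varepsilon)}$ bits are needed for a suitable $N=2^{\mathrm{poly}(1/\varepsilon)}$. In this range the exponent $1/\varepsilon$ is therefore optimal among all protocols, up to a logarithmic factor.

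Two strands of earlier work are close to ours. The two papers just cited on swap regret, and Daskalakis, Farina, Golowich, Sandholm, and Zhang (2024), prove lower bounds that are exponential in a power of $1/\varepsilon$. These concern one learner who faces an adversary, and do not restrict players who coordinate. As for finding an equilibrium, Peng and Rubinstein (2024b) give a conditional lower bound for efficient learners in extensive-form games. Anagnostides, Daskalakis, Farina, Golowich, Sandholm, and Zhang (2026) consider two-player concave games of dimension $d$. They show that for every polynomial bound on the support there is an inverse-polynomial precision at which finding a correlated equilibrium with such a support is PPAD-hard, and requires $2^{\Omega(d/\log d)}$ payoff queries. There the precision is chosen after the bound on the support. Our bound is weaker as a function of the dimension and says nothing about PPAD. On the other hand, it holds for supports of every size, it applies to communication, and it is nearly optimal in $\varepsilon$.

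The idea of the proof is the following. Two players jointly hold a long chain of keys, along which they can advance only by taking turns. Each is paid for forecasting the position of her opponent on the chain, and her forecast commits her to stand ahead of most of the positions that she predicts. The two cannot both be ahead most of the time, so every equilibrium is concentrated at the end of the chain. The difficulty is that a belief may be spread over so many positions that no single one is worth predicting. We therefore let each position carry a few checkpoints, at different scales, and score the forecasts of the checkpoints logarithmically.

Several ingredients are borrowed. The chain is a two-party version of the verifiable line of Abbott, Kane, and Valiant (2004) and Bitansky, Paneth, and Rosen (2015). Trees of time scales appear in the adversarial lower bounds mentioned above. The use of a lifting theorem, to pass from queries to communication, follows Babichenko and Rubinstein (2017). Our upper bound adapts the algorithm of Dagan et al. (2024) and Peng and Rubinstein (2024a) to worst-case payoffs.

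Section 2 contains the model and the statements, and Section 3 the proofs. The appendix derives the communication bound for the chain from a theorem of Göös, Pitassi, and Watson (2020).

## 2 The Model and the Main Results

### 2.1 The Model

A *game form* consists of a finite set of players and, for each player $i$, a finite set of actions $A_i$, a finite set of signals $S_i$, and a monitoring function $\mathfrak s_i:A_i\times A_{-i}\to\Delta(S_i)$. Given the actions, the signals are drawn independently. A *game* is a game form together with payoff functions $u_i:A_i\times A_{-i}\to[0,1]$. The functions $u_i$ and $\mathfrak s_i$ are extended bilinearly to $\Delta(A_i)\times\Delta(A_{-i})$.

Following Lehrer and Solan (2014), the *footprint* of $y\in\Delta(A_{-i})$ is $\mu_i(y):=(\mathfrak s_i(a,y))_{a\in A_i}$. Player $i$ cannot tell apart two distributions with the same footprint. She is pessimistic, and evaluates a mixed action $x\in\Delta(A_i)$ by

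$$W_i(x,y):=\min\{u_i(x,y')\colon y'\in\Delta(A_{-i}),\ \mu_i(y')=\mu_i(y)\}.$$

Set $V_i(y):=\max_x W_i(x,y)$. The function $W_i$ is convex in $y$, because a mixture of minimizers for two distributions has the footprint of the corresponding mixture of these distributions.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $\log$ is the logarithm to base 2.

### 2.2 Partially Specified Correlated Equilibrium

Let $Q$ be a finitely supported distribution over profiles of mixed actions. A profile $(x_j)_j$ is drawn from $Q$, each player is told her own mixed action, and the players then randomize independently. Given $x_i$, the actions of the others have the distribution

$$y_i(x_i):=\mathbb E_Q\Big[\bigotimes_{j\ne i}x_j\ \Big|\ x_i\Big].$$

**Definition 1.** *The distribution $Q$ is a* partially specified correlated $\varepsilon$-equilibrium *($\varepsilon$-PSCE) if for every player $i$,*

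$$\mathbb E_Q\big[V_i(y_i(x_i))-W_i(x_i,y_i(x_i))\big]\le\varepsilon .$$

When monitoring is perfect and $Q$ is supported on pure profiles, this is the usual *correlated $\varepsilon$-equilibrium*: no rule for replacing recommended actions gains more than $\varepsilon$ in expectation.

**Example 1.** *A player earns 1 if she guesses the binary action of an opponent about whom she observes nothing, and 0 otherwise. Then $W_i(x,y)$ is the smaller of the two probabilities in $x$, and $V_i=1/2$. Every pure recommendation loses $1/2$. Recommendations must therefore be allowed to be mixed.*

**Remark 1.** Definition 1 asks that mixed actions be approximate worst-case best responses. It is an averaged, payoff-based form of Definition 5 in Lehrer and Solan (2014), for the worst-case response correspondence. Their Definition 3 compares $V_i$ with the payoff actually received. Every ordinary correlated equilibrium passes that weaker test, and Theorem 1 below does not concern it.

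### 2.3 Uncoupled Procedures

We use the communication model of Conitzer and Sandholm (2004) and Hart and Mansour (2010). The game form is commonly known. In an *uncoupled procedure* the players broadcast bits. The identity of the next speaker, and the decision to stop, depend on the earlier bits and on a public random string. The bit that a player sends may depend also on her own payoff function. The *cost* of a procedure is the largest number of bits that it may use.

**Definition 2.** *(i) A procedure* reaches *an $\varepsilon$-PSCE if the bits and the random string determine a distribution which, for all payoff functions, is an $\varepsilon$-PSCE with probability at least $2/3$.*

*(ii) A procedure* weakly reaches *an $\varepsilon$-PSCE if at its end Player 1 can name a mixed action which, for all payoff functions and with probability at least $2/3$, is equal to $\mathbb E_Q[x_1]$ for some $\varepsilon$-PSCE $Q$.*

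Clearly (i) implies (ii). Part (ii) does not ask that the equilibrium be described at all. Our main result is the following.

**Theorem 1.** *There are constants $c,C>0$ such that for every sufficiently small $\varepsilon>0$ there is a game form with the following properties.*

*(i) The number of players, and the numbers of actions and signals of each player, are at most $\varepsilon^{-C}$.*

*(ii) Every uncoupled procedure that weakly reaches an $\varepsilon$-PSCE has cost at least $2^{c/\varepsilon}$.*

In an *uncoupled dynamics*, each player chooses at every stage a mixed action, possibly at random. Her choice depends on her own payoff function and on her past mixed actions, actions and signals. It may even depend on the past pure actions of all players. Let $Q^T$ be the empirical distribution of the profiles of mixed actions in the first $T$ stages.

**Corollary 1.** *There is $c'>0$ such that the following holds for every sufficiently small $\varepsilon$, in the game form of Theorem 1. Suppose that under some uncoupled dynamics, for all payoff functions, $Q^T$ is an $\varepsilon$-PSCE with probability at least $2/3$. Then $T\ge2^{c'/\varepsilon}$.*

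The next result shows that Theorem 1 is nearly tight.

**Theorem 2.** *Let $\varepsilon\in(0,1/2]$ and $m\ge2$. Every game form with $n$ players, each with at most $m$ actions, has a deterministic uncoupled procedure that reaches an $\varepsilon$-PSCE at cost $nm\,(\log m/\varepsilon)^{O(1/\varepsilon)}$. The constant in the exponent is absolute.*

When $n,m\le\varepsilon^{-C}$, this cost is $2^{O(\log(1/\varepsilon)/\varepsilon)}$.

**Remark 2.** In the procedure of Theorem 2 the players announce mixed actions. We do not claim the same bound for players who have nothing but their signals.

**Remark 3.** In the games that prove Theorem 1 only two players have private payoffs, and no player's signal depends on her own action. The total number of players must grow with $1/\varepsilon$. Indeed, boundedly many players with polynomially many actions can broadcast their rounded payoff functions at polynomial cost.

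### 2.4 Ordinary Correlated Equilibrium

In a two-player *concave game* each player chooses a point in a commonly known compact convex set, and her payoff is concave in her own choice. A finitely supported distribution over pairs of choices is a correlated $\varepsilon$-equilibrium if no rule for replacing recommendations gains more than $\varepsilon$ in expectation. Reaching such an equilibrium is defined as in Definition 2(i).

**Theorem 3.** *There are constants $c,C>0$ such that for every sufficiently small $\varepsilon$, reaching a correlated $\varepsilon$-equilibrium has cost at least $2^{c/\varepsilon}$ in each of the following classes of two-player games with payoffs in $[0,1]$:*

*(i) the finite games on a suitable action set of size at most $2^{\varepsilon^{-C}}$;*

*(ii) the concave games on a suitable convex set of dimension at most $\varepsilon^{-C}$.*

**Remark 4.** The players can simulate an algorithm that queries their payoffs, by broadcasting the answers. Hence in both classes a randomized algorithm needs $2^{\Omega(1/\varepsilon)}$ queries, provided that each answer has $\mathrm{poly}(1/\varepsilon)$ bits.

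## 3 Proofs

Section 3.1 describes a problem that requires much communication. In Section 3.2 we turn it into a forecasting game, all of whose approximate equilibria reveal the solution. This is the main part of the argument. The theorems are proved in Sections 3.3–3.5.

### 3.1 Relay Problems – Background

Let $L$ be an even integer and $K$ a finite set of *keys*. We call $0,1,\dots,L-1$ *positions*. An even position is a *turn* of Player 1, and an odd position other than $L-1$ is a turn of Player 2. Thus $L-1$ is the only position that is nobody's turn.

**Definition 3.** *In a* relay problem *each player $i\in\{1,2\}$ privately holds a set $K_i(t)\subseteq K$ for every position $t$, and a map $\varphi_i(t,\cdot):K_i(t)\to K_i(t+1)$ for each of her turns $t$. The data are* legal *if there are keys $\kappa_0,\dots,\kappa_{L-1}$ such that*

- *$K_1(0)=K_2(0)=\{\kappa_0\}$;*
- *$K_1(t)\cap K_2(t)=\{\kappa_t\}$ for every $t$; and*
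- *$\varphi_i(t,\kappa_t)=\kappa_{t+1}$ whenever $t$ is a turn of player $i$.*

The players can find $\kappa_{L-1}$ by passing keys back and forth $L-1$ times. The next proposition, proved in Appendix A, says that they cannot do much better.

**Proposition 1.** *There is $c_0>0$ such that for every even $L\ge4$ there is a set $K$, with $\log|K|=O(\log^2L)$, that has the following property. Every randomized protocol at whose end Player 1 names $\kappa_{L-1}$ with probability at least $2/3$, for all legal data, has cost at least $c_0L-1$.*

### 3.2 An Auxiliary Forecasting Game

Fix an even integer $D\ge2$. Let $L:=D^D$, let $K$ be given by Proposition 1, and fix legal data.

#### 3.2.1 The construction

**Step 1: Records.**

A *record* of length $\ell\in\{0,\dots,D\}$ is a sequence $w=(d_1,k_1,\dots,d_\ell,k_\ell)$ of digits $d_j\in\{0,\dots,D-1\}$ and keys $k_j\in K$. Its position is

$$t(w):=\sum_{j\le\ell}d_jD^{D-j}.$$

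We write $w|j$ for its prefix of length $j$, and regard $w$ as a prefix of itself. A record of length $D$ is *complete*.

Player $i$ *accepts* $w$ if $k_j\in K_i(t(w|j))$ for every $j\le\ell$. The record is *true* if $k_j=\kappa_{t(w|j)}$ for every $j\le\ell$, and *false* otherwise. By legality, a record is true if and only if both players accept it. Let $\sigma^*$ be the complete true record with position $L-1$. Its last key is $\kappa_{L-1}$.

For a record $w$ that player $i$ accepts, define a complete record $e_i(w)$ as follows. Let $t:=t(w)$, and let $k$ be the last key of $w$, or $\kappa_0$ if $w$ is empty. First append copies of the pair $(0,k)$ until the length is $D$. If $t$ is not a turn of player $i$, stop. Otherwise, let $k':=\varphi_i(t,k)$, let $j$ be the last index with $d_j<D-1$, and replace the pairs numbered $j,\dots,D$ by

$$(d_j+1,k'),\ (0,k'),\ \dots,\ (0,k').$$

Every prefix that ends in an appended pair has position $t$, and every prefix that ends in a replaced pair has position $t+1$. Therefore:

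- (E1) Player $i$ accepts $e_i(w)$. If $w$ is true, so is $e_i(w)$.
- (E2) $t(e_i(w))=t(w)+1$ if $t(w)$ is a turn of player $i$, and $t(e_i(w))=t(w)$ otherwise.

The following lemma is the reason for using records. All positions from $t$ on can be recognized by a few checkpoints.

**Lemma 1.** *For every $t\in\{1,\dots,L-1\}$ there is a set $C_t$ of at most $D^2$ nonempty true records such that:*

*(a) no record has two prefixes in $C_t$;*

*(b) every record with a prefix in $C_t$ has position at least $t$;*

*(c) every complete true record with position at least $t$ has a prefix in $C_t$.*

*Proof.* Let $c_1,\dots,c_D$ be the digits of $t-1$ in base $D$. Let $C_t$ consist of the true records with digits $(c_1,\dots,c_{\ell-1},d)$, where $1\le\ell\le D$ and $d>c_\ell$. A position exceeds $t-1$ exactly when its digits first differ from those of $t-1$ by a larger digit. This gives all three claims. ∎

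**Step 2: Encoding records by mixed actions.**

Choose an integer $b=O(D\log(D|K|))$ such that the records of each length can be written as distinct strings of $b$ bits. Set

$$\delta:=10^{-8},\qquad\theta:=\frac{\delta}{D^2},\qquad R:=\frac1{\theta^2},\qquad\Lambda:=1+\ln\Big(1+\frac1\theta\Big),\qquad\gamma:=\frac{\delta}{D\Lambda}.$$

Let $p$ be the smallest prime with $p\ge D\Lambda Rb/\delta$. Regard the $b$ bits of a record $w$ as the coefficients of a polynomial over $\mathbb F_p$, and let $h_\xi(w)$ be its value at $\xi\in\mathbb F_p$. Two distinct records of the same length have the same value for at most $b$ points $\xi$.

Define

$$A:=\{1,\dots,D\}\times\mathbb F_p\times\mathbb F_p.$$

The size of $A$ is polynomial in $D$. For a complete record $\sigma$, let $x^\sigma\in\Delta(A)$ be the distribution of $(\ell,\xi,h_\xi(\sigma|\ell))$, where $\ell$ and $\xi$ are uniform and independent. Let

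$$A_\sigma:=\{(D,\xi,h_\xi(\sigma))\colon\xi\in\mathbb F_p\}.$$

We say that $z\in\Delta(A)$ *reveals* $\sigma$ if $\sigma$ is the only complete record with $z(A_\sigma)>1/(2D)$. Nothing in this step depends on the private data.

**Step 3: Plans.**

A *plan* of player $i$ is a list $f$ of $R$ records that she accepts. The entries may have different lengths and may repeat. Let $F_i$ be the set of her plans. For a nonempty record $w$, let $f(w)$ be the fraction of entries that have $w$ as a prefix. One should think of $f(w)$ as a forecast of the probability that the opponent's record begins with $w$. Sums over $w$ always range over nonempty records, so that $\sum_wf(w)\le D$.

A plan determines a mixed action and a reward vector.

*The mixed action.* Draw 19 entries of $f$ uniformly and independently. The *leader* $w$ is the first of them with the largest position. Set

$$x^f:=\mathbb E\big[x^{e_i(w)}\big]\in\Delta(A).$$

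*The reward vector.* For $a=(\ell,\xi,\beta)\in A$, let $\widehat f(a)$ be the sum of $f(w)$ over the records $w$ of length $\ell$ with $h_\xi(w)=\beta$. Set

$$r^f(a):=\frac1\Lambda\Big(1+\ln\Big(1+\frac{\widehat f(a)}\theta\Big)-\frac1D\sum_wf(w)\Big)\in[0,1].$$

For $\pi\in\Delta(F_i)$ we write $x^\pi$ and $r^\pi$ for the corresponding averages. All these objects depend only on the data of player $i$. In the auxiliary game, a player who chooses the plan $f$ against the plan $f'$ receives $\langle r^f,x^{f'}\rangle$.

Fix a complete record $\sigma$ and a length $\ell$. We always have $\widehat f(\ell,\xi,h_\xi(\sigma|\ell))\ge f(\sigma|\ell)$, with equality for all but at most $Rb$ values of $\xi$. By the choice of $p$,

$$0\le D\Lambda\langle r^f,x^\sigma\rangle-\Big(D+\sum_{\ell=1}^D\ln\Big(1+\frac{f(\sigma|\ell)}\theta\Big)-\sum_wf(w)\Big)\le\delta.\tag{1}$$

#### 3.2.2 The equilibria of the auxiliary game

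We state the main property of the auxiliary game in a form that serves all our applications. In it, $\tau_i$ is the information of player $i$, $\pi_i$ is her mixture of plans, and $z_i$ is the mixed action that her opponent faces.

**Proposition 2.** *Let $\tau_1,\tau_2,z_1,z_2$ be random variables on a finite probability space, with $z_1,z_2\in\Delta(A)$. For $i=1,2$, let $\pi_i\in\Delta(F_i)$ be a function of $\tau_i$, and let $\nu_i:=\mathbb E[z_{3-i}\mid\tau_i]$. Suppose that for $i=1,2$,*

$$\mathbb E\Big[\max_{f\in F_i}\langle r^f,\nu_i\rangle-\langle r^{\pi_i},\nu_i\rangle\Big]\le\gamma\qquad\text{and}\qquad\mathbb E\|z_i-x^{\pi_i}\|\le\gamma.\tag{2}$$

*Then every $z\in\Delta(A)$ with $\|z-\mathbb E[x^{\pi_1}]\|\le\gamma$ reveals $\sigma^*$.*

*Proof.* For each player $i$ draw a plan $f_i$ from $\pi_i$, draw its leader $w_i$, and set $\sigma_i:=e_i(w_i)$. These draws use fresh independent randomness. In Steps 1–3 we fix $i$ and write $j:=3-i$. Given $\tau_i$, the pair $(f_i,w_i)$ is independent of $\sigma_j$.

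**Step 1: The forecast is nearly optimal, record by record.**

Let $\overline\nu_i:=\mathbb E[x^{\sigma_j}\mid\tau_i]=\mathbb E[x^{\pi_j}\mid\tau_i]$. By (2), $\mathbb E\|\nu_i-\overline\nu_i\|\le\gamma$. For $r\in[0,1]^A$ we have $|\langle r,\nu_i-\overline\nu_i\rangle|\le\frac12\|\nu_i-\overline\nu_i\|$. Hence

$$\mathbb E\Big[\max_{f\in F_i}\langle r^f,\overline\nu_i\rangle-\langle r^{f_i},\overline\nu_i\rangle\Big]\le2\gamma.\tag{3}$$

From now on $w$ ranges over the nonempty records that player $i$ accepts. Let $q(w)$ be the probability, given $\tau_i$, that $w$ is a prefix of $\sigma_j$. For $q,s\ge0$ put

$$\psi_q(s):=q\ln(1+s/\theta)-s.$$

Averaging (1), we obtain for every $f\in F_i$,

$$0\le D\Lambda\langle r^f,\overline\nu_i\rangle-D-\sum_w\psi_{q(w)}(f(w))\le\delta.\tag{4}$$

The function $\psi_q$ attains its maximum at $s=(q-\theta)_+$. Define the loss on the record $w$ and the total loss by

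$$\rho(w):=\psi_{q(w)}\big((q(w)-\theta)_+\big)-\psi_{q(w)}(f_i(w))\ge0,\qquad\rho:=\sum_w\rho(w).$$

We claim that some plan nearly attains all the maxima at once. Let

$$f^\circ(w):=\frac1R\big\lfloor R\,(q(w)-\theta)_+\big\rfloor.$$

The values of $q$ on the one-step extensions of $w$ sum to at most $q(w)$. The maps $s\mapsto(s-\theta)_+$ and $s\mapsto\lfloor s\rfloor$ are nondecreasing and superadditive on $[0,\infty)$, so the same property holds for $f^\circ$. Also, the values of $f^\circ$ on records of length 1 sum to at most 1. Thus $f^\circ$ comes from a plan: list each $w$ exactly $R(f^\circ(w)-\sum_{w'}f^\circ(w'))$ times, where $w'$ ranges over its accepted one-step extensions, and fill the list with empty records.

If $q>\theta$ and $0\le\eta\le\min\{1/R,\,q-\theta\}$, then

$$\psi_q(q-\theta)-\psi_q(q-\theta-\eta)=q\ln\frac q{q-\eta}-\eta\le\frac{\eta^2}{q-\eta}\le\frac1{R^2\theta}.$$

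At most $D/\theta$ records have $q(w)>\theta$. The total loss of $f^\circ$ is therefore at most $D/(R\theta)^2=D\theta^2\le\delta$. Comparing $f_i$ with $f^\circ$ in (3) and (4) yields

$$\mathbb E[\rho]\le2\gamma D\Lambda+\delta+\delta=4\delta.\tag{5}$$

**Step 2: False records are rare.**

Suppose that player $i$ accepts $w$ and that $w$ is false. Then player $j$ does not accept $w$. By (E1), $q(w)=0$, and so $\rho(w)=f_i(w)$. It follows that the fraction of false entries in $f_i$ is at most $\rho$. By (E1) and (5),

$$\mathbb P(\sigma_i\text{ is false})\le\mathbb P(w_i\text{ is false})\le19\,\mathbb E[\rho]\le76\delta.\tag{6}$$

The same bound holds for player $j$.

**Step 3: The leader is seldom behind the opponent.**

We first show that for every $w$,

$$q(w)-f_i(w)\le\theta+2\sqrt{q(w)\rho(w)}.\tag{7}$$

Write $q:=q(w)$ and $g:=f_i(w)+\theta$. We may assume that $q>g$. Since $\ln(q/g)\ge2(1-\sqrt{g/q})$,

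$$\rho(w)=q\ln(q/g)-q+g\ge(\sqrt q-\sqrt g)^2.$$

Therefore $q-g\le2\sqrt q\,(\sqrt q-\sqrt g)\le2\sqrt{q\rho(w)}$, which is (7).

Let $t\ge1$. By Lemma 1(a), $\sum_{w\in C_t}q(w)\le1$. Summing (7) over $C_t$ and using the Cauchy–Schwarz inequality gives

$$\sum_{w\in C_t}f_i(w)\ge\sum_{w\in C_t}q(w)-\delta-2\sqrt\rho.\tag{8}$$

Put

$$G(t):=\mathbb P(t(\sigma_j)<t\mid\tau_i),\qquad\zeta:=\mathbb P(\sigma_j\text{ is false}\mid\tau_i)+\delta+2\sqrt\rho.$$

By Lemma 1(a,b), the left-hand side of (8) is at most the fraction of entries of $f_i$ with position at least $t$. By Lemma 1(c), the right-hand side is at least $1-G(t)-\zeta$. Hence the fraction of entries with position below $t$ is at most $G(t)+\zeta$. This holds trivially for $t=0$ as well. Consequently,

$$\mathbb P(t(w_i)<t\mid\tau_i,f_i)\le\min\{1,G(t)+\zeta\}^{19}\le G(t)^{19}+19\zeta.$$

Now substitute $t=t(\sigma_j)$, which is allowed by conditional independence. The quantity $\mathbb E[G(t(\sigma_j))^{19}\mid\tau_i]$ is the probability that the first of 20 i.i.d. variables is strictly larger than all the others. It is therefore at most $1/20$. By (5) and (6), $\mathbb E[\zeta]\le77\delta+4\sqrt\delta$. We conclude that

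$$\mathbb P\big(t(w_i)<t(\sigma_j)\big)\le\frac1{20}+19\,(77\delta+4\sqrt\delta)<0.06.\tag{9}$$

**Step 4: Both players are at the end of the chain.**

Apply (9) to both players, and (6) to Player 1. With probability at least $7/8$, the record $\sigma_1$ is true and

$$t(\sigma_1)\ge t(w_1)\ge t(\sigma_2)\ge t(w_2)\ge t(\sigma_1).$$

On this event the four positions coincide. By (E2) the common position is nobody's turn, so it is $L-1$. Thus $\mathbb P(\sigma_1=\sigma^*)\ge7/8$.

For complete records $\sigma,\sigma'$, the number $D\,x^{\sigma'}(A_\sigma)$ equals 1 if $\sigma'=\sigma$, and is at most $b/p\le\delta$ otherwise. Moreover, $\mathbb E[x^{\pi_1}]=\mathbb E[x^{\sigma_1}]$ and $D\gamma\le\delta$. Hence $Dz(A_{\sigma^*})\ge7/8-\delta$, while $Dz(A_\sigma)\le1/8+2\delta$ for every $\sigma\ne\sigma^*$. ∎

#### 3.2.3 The choice of $D$

Given a small $\varepsilon$, let $D$ be the largest even integer for which

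$$8\varepsilon\le\gamma.\tag{10}$$

Since $\Lambda=\Theta(\log D)$, we have $D\log D=\Theta(1/\varepsilon)$. Therefore $L=2^{\Theta(1/\varepsilon)}$, while $b$, $R$ and $|A|$ are polynomial in $1/\varepsilon$. By Proposition 1, a protocol that provides Player 1 with a vector that reveals $\sigma^*$, with probability at least $2/3$, has cost $2^{\Omega(1/\varepsilon)}$. We keep this value of $D$ in the proofs of Theorems 1 and 3.

### 3.3 Proofs of Theorem 1 and Corollary 1

The auxiliary game has exponentially many plans. We now show that a pessimistic player with the small action set $A$ behaves as if she were choosing among them.

**Step 1: The game form.**

Let $J:=\lceil9|A|/\varepsilon^2\rceil$. The players are the following.

- Players 1 and 2, whose set of actions and set of signals are both $A$.
- Player 3, whose actions are *off* and *on*.
- A crowd of $J$ players, each with action set $A$.
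- One player for each $a\in A$, who chooses a multiple $v_a$ of $1/J$ in $[-1,1]$.

The players other than 1 and 2 receive a constant signal.

Let $i\in\{1,2\}$. With every action profile $\omega$ of the players other than $i$ we associate a pair $(v(\omega),\nu(\omega))\in[-1,1]^A\times\Delta(A)$. If Player 3 plays *off*, then $v(\omega)=0$ and $\nu(\omega)$ is the point mass on the action of player $3-i$. If Player 3 plays *on*, then $v(\omega)=(v_a)_{a\in A}$ and $\nu(\omega)$ is the empirical distribution of the actions of the crowd. The signal of player $i$ is drawn from $\nu(\omega)$.

In words, a player sees either the action of her opponent or the action of a random member of the crowd, and she is not told which. The footprint of $y\in\Delta(A_{-i})$ can be identified with $\nu(y):=\mathbb E_y[\nu(\omega)]$. The game form does not depend on the relay data, and it satisfies part (i) of the theorem.

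**Step 2: The payoffs.**

Player 3 receives 1 if she plays *off* and 0 otherwise. The players other than 1, 2 and 3 always receive 0. For $i\in\{1,2\}$ define

$$g_i(v,\nu):=\max_{f\in F_i}\big(\langle r^f,\nu\rangle-\langle v,x^f\rangle\big),\qquad u_i(a,\omega):=\frac{2+v_a(\omega)+g_i(v(\omega),\nu(\omega))}5.$$

The function $g_i$ is convex and takes values in $[-1,2]$, so $u_i$ takes values in $[0,1]$. It depends only on the relay data of player $i$.

**Step 3: The worst-case payoff.**

For $x,\nu\in\Delta(A)$ set

$$\widetilde W_i(x,\nu):=\max_{\pi\in\Delta(F_i)}\big(\langle r^\pi,\nu\rangle-\|x-x^\pi\|\big)=\min_{v\in[-1,1]^A}\big(\langle v,x\rangle+g_i(v,\nu)\big).\tag{11}$$

The second equality follows from the minmax theorem, because $-\|x-x^\pi\|=\min_v\langle v,x-x^\pi\rangle$. We claim that for all $x$ and $y$,

$$\widetilde W_i(x,\nu(y))\le5W_i(x,y)-2\le\widetilde W_i(x,\nu(y))+\varepsilon.\tag{12}$$

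Let $y'$ have the same footprint as $y$, and let $\overline v:=\mathbb E_{y'}[v(\omega)]$. By Jensen's inequality,

$$5u_i(x,y')-2\ge\langle\overline v,x\rangle+g_i(\overline v,\nu(y)).$$

This gives the first inequality in (12).

For the second, take a minimizer $v$ in (11) for $\nu=\nu(y)$, and round its coordinates to multiples of $1/J$. This changes the expression being minimized by at most $2/J$. Let $y'$ be the distribution under which Player 3 plays *on*, the rounded vector is chosen, and the members of the crowd draw their actions independently from $\nu(y)$. The action of player $3-i$ is arbitrary. Then $y'$ has the footprint of $y$, and

$$\mathbb E_{y'}\|\nu(\omega)-\nu(y)\|\le\sqrt{|A|/J}.$$

The function $g_i(v,\cdot)$ is 1-Lipschitz, and $2/J+\sqrt{|A|/J}\le\varepsilon$. This proves (12).

**Step 4: Every $\varepsilon$-PSCE reveals $\sigma^*$.**

Let $Q$ be an $\varepsilon$-PSCE, and draw a profile of mixed actions from $Q$. Let $\alpha$ be the probability that $x_3$ assigns to *on*. Definition 1, applied to Player 3, gives $\mathbb E[\alpha]\le\varepsilon$. Let $\overline x$ be the average of the mixed actions of the crowd. For $i=1,2$ set

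$$\tau_i:=x_i,\qquad z_i:=(1-\alpha)x_i+\alpha\overline x.$$

Then $\mathbb E\|z_i-x_i\|\le2\varepsilon$, and $\nu_i:=\mathbb E[z_{3-i}\mid\tau_i]$ is the footprint of $y_i(x_i)$.

Let $\pi_i$ attain the maximum in the definition of $\widetilde W_i(x_i,\nu_i)$, chosen as a function of $\tau_i$. We have $\max_x\widetilde W_i(x,\nu_i)=\max_{f}\langle r^f,\nu_i\rangle$. Definition 1 and (12) therefore give

$$\mathbb E\Big[\max_{f\in F_i}\langle r^f,\nu_i\rangle-\langle r^{\pi_i},\nu_i\rangle\Big]+\mathbb E\|x_i-x^{\pi_i}\|\le6\varepsilon.$$

Both terms on the left are nonnegative. Hence $\mathbb E\|z_i-x^{\pi_i}\|\le8\varepsilon$, and (2) holds by (10). Moreover, $\|\mathbb E[x_1]-\mathbb E[x^{\pi_1}]\|\le\gamma$. By Proposition 2, the vector $\mathbb E_Q[x_1]$ reveals $\sigma^*$.

Now suppose that a procedure weakly reaches an $\varepsilon$-PSCE. Two parties who hold relay data can each compute their own payoff function and run the procedure, with the first party acting also for the remaining players. At the end she obtains $\kappa_{L-1}$ with probability at least $2/3$. By Section 3.2.3, the cost is $2^{\Omega(1/\varepsilon)}$. ∎

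*Proof of Corollary 1.* The players simulate $T$ stages of the dynamics by broadcasting their pure actions, and each draws her own signals. This costs $T\cdot\mathrm{poly}(1/\varepsilon)$ bits. Player 1 knows her own mixed actions, and hence knows $\mathbb E_{Q^T}[x_1]$. The simulation therefore weakly reaches an $\varepsilon$-PSCE, and Theorem 1 applies. ∎

### 3.4 Proof of Theorem 2

A player with a single action satisfies Definition 1 automatically, so we describe the behavior of the others. Set

$$H:=\lceil2/\varepsilon\rceil,\qquad M:=\lceil8\varepsilon^{-2}\ln m\rceil,\qquad T:=M^H.$$

For $h=0,\dots,H$, divide $\{1,\dots,T\}$ into consecutive *blocks of level $h$*, each of length $M^{H-h}$. Every block of level $h<H$ consists of $M$ blocks of level $h+1$, its *children*. There are at most $2T$ blocks of positive level.

**Step 1: The procedure.**

The players go through $t=1,\dots,T$. At the beginning of each block $B$ of positive level, each player $i$ announces a mixed action $x_i^B$. Let $\overline x_i^{\,t}$ be the average of $x_i^B$ over the $H$ blocks of positive level that contain $t$. Let

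$$y_i^B:=\frac1{|B|}\sum_{t\in B}\bigotimes_{j\ne i}\overline x_j^{\,t}.$$

When $B$ ends, player $i$ knows $y_i^B$. She selects a distribution $y'$ that attains the minimum in $W_i(x_i^B,y_i^B)$, and forms the gain vector $g^B:=(u_i(a,y'))_{a\in A_i}$. Thus

$$W_i(x_i^B,y_i^B)=\langle x_i^B,g^B\rangle,\qquad W_i(x,y_i^B)\le\langle x,g^B\rangle\quad\text{for all }x.\tag{13}$$

Over the children of each block, player $i$ runs a fresh copy of the exponential weights algorithm with these gains. Its average regret over $M$ rounds is at most $\sqrt{\ln m/(2M)}\le\varepsilon/4$, for every sequence of gains in $[0,1]^{A_i}$ (Cesa-Bianchi and Lugosi (2006, Theorem 2.2)).

She announces a mixed action within distance $\varepsilon/4$ of the algorithm's proposal. Its coordinates are multiples of $1/N$, where $N:=\lceil16mT/\varepsilon\rceil$, and it differs from all her earlier announcements. Such an action exists: round the proposal, and then move between $0$ and $2T$ units of $1/N$ from a largest coordinate to another coordinate. The distance from the proposal is at most $(m+4T)/N\le\varepsilon/4$.

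The total cost is at most $2Tnm\lceil\log(N+1)\rceil$, as required.

The output $Q$ is defined as follows. Draw $t$ uniformly. Independently for each player $i$, draw uniformly one of the $H$ blocks $B$ of positive level that contain $t$, and recommend $x_i^B$.

**Step 2: $Q$ is an $\varepsilon$-PSCE.**

Because the announcements of player $i$ are distinct, her recommendation identifies the block, and $y_i(x_i^B)=y_i^B$. Let $P$ be a block of level less than $H$. By (13), the regret bound, and the convexity of $W_i$ in its second argument,

$$\frac1M\sum_BW_i(x_i^B,y_i^B)\ge\max_x\frac1M\sum_BW_i(x,y_i^B)-\frac\varepsilon2\ge V_i(y_i^P)-\frac\varepsilon2,$$

where $B$ ranges over the children of $P$. Let $\overline V_h\in[0,1]$ be the average of $V_i(y_i^B)$ over the blocks of level $h$. The expectation in Definition 1 is then at most

$$\frac1H\sum_{h=1}^H\Big(\overline V_h-\overline V_{h-1}+\frac\varepsilon2\Big)\le\frac1H+\frac\varepsilon2\le\varepsilon.$$

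This completes the proof. ∎

### 3.5 Proof of Theorem 3

In both parts a player chooses a pair $(r,x)\in[0,1]^A\times\Delta(A)$. Let

$$P_i:=\{(r^f,x^f)\colon f\in F_i\}.$$

Given a correlated $\varepsilon$-equilibrium, let $\tau_i$ be the pair recommended to player $i$, let $z_i$ be its second component, and let $\nu_i:=\mathbb E[z_{3-i}\mid\tau_i]$. We will choose $\pi_1,\pi_2$ so that (2) holds. Then $\mathbb E[z_1]$ reveals $\sigma^*$ by Proposition 2, and the lower bound follows from Section 3.2.3.

**Part (i).** The common action set is the union of the sets $P_i$, over both players and all legal data. A pair $(r^f,x^f)$ is determined by the $R$ entries of $f$ and their images under $e_i$. The number of actions is therefore $2^{\mathrm{poly}(1/\varepsilon)}$.

If player $i$ chooses $(r,x)$ and her opponent chooses $(r',x')$, she receives $(1+\langle r,x'\rangle)/2$ when $(r,x)\in P_i$, and 0 otherwise.

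If $\tau_i\in P_i$, let $\pi_i$ be the point mass on a plan that produces $\tau_i$. Otherwise let it be the point mass on a plan that maximizes $\langle r^f,\nu_i\rangle$. The first expectation in (2) is at most $2\varepsilon$. A recommendation outside $P_i$ loses at least $1/2$, so such recommendations have total probability at most $2\varepsilon$. The second expectation in (2) is thus at most $4\varepsilon$. By (10), condition (2) holds.

**Part (ii).** The common strategy set is $[0,1]^A\times\Delta(A)$. Let $d_i(r,x)\le3$ be the distance from $(r,x)$ to the convex hull of $P_i$, in the norm $\|r\|_\infty+\|x\|$. Against $(r',x')$, player $i$ receives

$$\frac{6+\langle r,x'\rangle-2d_i(r,x)}7.$$

This lies in $[0,1]$ and is concave in $(r,x)$.

Choose $\pi_i$ so that $(r^{\pi_i},x^{\pi_i})$ is a nearest point to $\tau_i=(r,x)$ in the convex hull. Then $\langle r,\nu_i\rangle\le\langle r^{\pi_i},\nu_i\rangle+d_i(\tau_i)$. Considering deviations to points of $P_i$, we obtain

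$$\mathbb E\Big[\max_{f\in F_i}\langle r^f,\nu_i\rangle-\langle r^{\pi_i},\nu_i\rangle\Big]+\mathbb E[d_i(\tau_i)]\le7\varepsilon.$$

Since $\|z_i-x^{\pi_i}\|\le d_i(\tau_i)$, condition (2) follows from (10). ∎

## References

[1] Abbott, T., D. Kane, and P. Valiant (2004) "On Algorithms for Nash Equilibria," manuscript.

[2] Anagnostides, I., C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, and B.H. Zhang (2026) "The Complexity of Correlated Equilibria Beyond Normal-Form Games," arXiv:2605.17665, version of November 2026. See also "Fixed Sets and the Hardness of Computing Correlated Equilibria," arXiv:2610.28141.

[3] Babichenko, Y. and A. Rubinstein (2017) "Communication Complexity of Approximate Nash Equilibria," STOC 2017; arXiv:1608.06580.

[4] Bitansky, N., O. Paneth, and A. Rosen (2015) "On the Cryptographic Hardness of Finding a Nash Equilibrium," FOCS 2015.

[5] Blum, A. and Y. Mansour (2007) "From External to Internal Regret," *Journal of Machine Learning Research*, **8**, 1307-1324.

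[6] Cesa-Bianchi, N. and G. Lugosi (2006) *Prediction, Learning, and Games*, Cambridge University Press.

[7] Conitzer, V. and T. Sandholm (2004) "Communication Complexity as a Lower Bound for Learning in Games," ICML 2004.

[8] Dagan, Y., C. Daskalakis, M. Fishelson, and N. Golowich (2024) "From External to Swap Regret 2.0: An Efficient Reduction for Large Action Spaces," STOC 2024.

[9] Daskalakis, C., G. Farina, N. Golowich, T. Sandholm, and B.H. Zhang (2024) "A Lower Bound on Swap Regret in Extensive-Form Games," preprint.

[10] Foster, D.P. and R.V. Vohra (1997) "Calibrated Learning and Correlated Equilibrium," *Games and Economic Behavior*, **21**, 40-55.

[11] Ganor, A. and Karthik C.S. (2018) "Communication Complexity of Correlated Equilibrium with Small Support," APPROX/RANDOM 2018.

[12] Göös, M., T. Pitassi, and T. Watson (2020) "Query-to-Communication Lifting for BPP," *SIAM Journal on Computing*, **49**(4).

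[13] Hart, S. and Y. Mansour (2010) "How Long to Equilibrium? The Communication Complexity of Uncoupled Equilibrium Procedures," *Games and Economic Behavior*, **69**, 107-126.

[14] Hart, S. and A. Mas-Colell (2000) "A Simple Adaptive Procedure Leading to Correlated Equilibrium," *Econometrica*, **68**, 1127-1150.

[15] Hart, S. and A. Mas-Colell (2003) "Uncoupled Dynamics Do Not Lead to Nash Equilibrium," *American Economic Review*, **93**, 1830-1836.

[16] Ko, Y.K. and A. Schvartzman (2017) "Bounds for the Communication Complexity of Two-Player Approximate Correlated Equilibria," *Electronic Colloquium on Computational Complexity*.

[17] Lehrer, E. and E. Solan (2007) "Learning to Play Partially Specified Equilibrium," mimeo.

[18] Lehrer, E. and E. Solan (2014) "A General Internal Regret-Free Strategy," version of August 14, 2014.

[19] Peng, B. and A. Rubinstein (2024a) "Fast Swap Regret Minimization and Applications to Approximate Correlated Equilibria," STOC 2024; arXiv:2310.19647.

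[20] Peng, B. and A. Rubinstein (2024b) "The Complexity of Approximate (Coarse) Correlated Equilibrium for Incomplete Information Games," arXiv:2406.02357.

[21] Perchet, V. (2011) "Internal Regret with Partial Monitoring: Calibration-Based Optimal Algorithms," *Journal of Machine Learning Research*, **12**, 1893-1921.

[22] Rustichini, A. (1999) "Minimizing Regret: the General Case," *Games and Economic Behavior*, **29**, 224-243.

## Appendix

## A The Communication Cost of Relay Problems

We prove Proposition 1 with the help of the following result.

**Theorem 4** (Göös, Pitassi, and Watson (2020)). *Let $\Phi$ be a possibly partial Boolean function of $N$ bits, and let $m:=N^{256}$. Suppose that one party holds pointers $p_1,\dots,p_N\in\{1,\dots,m\}$ and the other holds strings $y_1,\dots,y_N\in\{0,1\}^m$. The randomized communication complexity of computing $\Phi(y_1(p_1),\dots,y_N(p_N))$ is $\Theta(\log N)$ times the randomized query complexity of $\Phi$. Both complexities are defined with error probability at most $1/3$.*

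**Step 1: A query problem.**

Let $n:=L/2-1$ and $U:=\{1,\dots,4L\}$. Set $k_0:=1$. Given $k_1,\dots,k_{n+1}\in U$, define a table $Z$, with rows $j=0,\dots,n$ and columns $k\in U$, by

$$Z(j,k):=\begin{cases}k_{j+1}&k=k_j,\\0&\text{otherwise.}\end{cases}$$

Each entry is written with $O(\log L)$ bits, so the table has $N=O(L^2\log L)$ bits. The partial function $\Phi$ maps such a table to the parity of $k_n$.

We claim that the randomized query complexity of $\Phi$ is at least $n$, even if a query returns a whole entry. Draw $k_1,\dots,k_{n+1}$ uniformly and independently. It suffices to consider a deterministic algorithm that makes at most $n-1$ queries.

Consider a modified run, in which the $s$-th query $(j,k)$ is answered correctly if $j<s$, and is answered by 0 if $j\ge s$. In this run the $s$-th query depends only on $k_1,\dots,k_{s-1}$. Its answer is wrong only if $j\ge s$ and $k=k_j$, which has probability at most $1/(4L)$. The output of the modified run is independent of $k_n$. Hence the algorithm succeeds with probability at most $1/2+n/(4L)<2/3$.

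**Step 2: Lifting.**

Apply Theorem 4 to $\Phi$. Player 1 holds, for each entry $(j,k)$, a tuple $P(j,k)$ of pointers, one for each bit of the entry. Such a tuple has $O(\log^2L)$ bits. Player 2 holds the strings. For an arbitrary tuple $p$ of pointers, let $Y(j,k,p)$ be the number whose bits $p$ selects from his strings for the entry $(j,k)$. The inputs satisfy

$$Y(j,k,P(j,k))=Z(j,k)$$

for some table $Z$ of the above form. Computing the parity of $k_n$ requires $\Omega(n)=\Omega(L)$ bits.

**Step 3: The relay data.**

The keys are the triples $(k,p,k')$ and the quadruples $(k,p,k',p')$, where $k,k'\in U$ and $p,p'$ are tuples of pointers. Thus $\log|K|=O(\log^2L)$.

For $1\le j\le n$ let

$$K_1(2j):=\{(k,p,k')\colon p=P(j-1,k)\},\qquad K_2(2j):=\{(k,p,k')\colon Y(j-1,k,p)=k'\}.$$

Let $K_1(0)=K_2(0):=\{(1,p_0,1)\}$, where $p_0$ is a fixed tuple. For $0\le j\le n$ let

$$K_1(2j+1):=\{(k,p,k',p')\colon(k,p,k')\in K_1(2j),\ p'=P(j,k')\},$$

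$$K_2(2j+1):=\{(k,p,k',p')\colon(k,p,k')\in K_2(2j)\}.$$

Suppose that $j\ge1$ and that $(k,p,k')$ lies in both $K_1(2j)$ and $K_2(2j)$. Then $Z(j-1,k)=k'\ne0$, which forces $k=k_{j-1}$ and $k'=k_j$. The intersection therefore consists of the single key

$$\kappa_{2j}=(k_{j-1},P(j-1,k_{j-1}),k_j).$$

For every $j\ge0$, the only common key at position $2j+1$ is obtained by appending $P(j,k_j)$ to $\kappa_{2j}$.

At position $2j$, Player 1 maps $(k,p,k')$ to $(k,p,k',P(j,k'))$. At position $2j+1<L-1$, Player 2 maps $(k,p,k',p')$ to $(k',p',Y(j,k',p'))$ if the last coordinate belongs to $U$. Otherwise he maps it to the first element, in some fixed order, of the nonempty set $K_2(2j+2)$. Both maps take values in the required sets, and both send $\kappa_t$ to $\kappa_{t+1}$.

The data are therefore legal, and each player computes her part from her own input. The key $\kappa_{L-1}=\kappa_{2n+1}$ contains $k_n$. If Player 1 can name it, then with one more bit both players learn the parity of $k_n$. Proposition 1 now follows from Step 2. ∎
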